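# Pooling extreme value models across heterogeneous groups via the tail dependence graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape parameter of the generalized Pareto distribution (GPD) is often estimated by pooling clusters that appear to share it. We study how much can be gained when the groups are unknown and no gap between their shapes is assumed. There are $J$ clusters, observed simultaneously and independently over time, with $k$ exceedances each. They form $K$ connected groups on a connected graph. A distance measuring departure from complete tail dependence is at most $\varepsilon$ along the edges, and the dependence is otherwise arbitrary.

For exact GPD tails with bounded shapes, small $(\log J)/k$ and $\varepsilon^2\ge(\log J)/k$, the minimax gap for recovering the groups has order $\varepsilon\sqrt{(\log J)/k}$. If the shapes are also bounded away from zero, all of them can be estimated at the rate
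$$(kN)^{-1/2}+K\varepsilon\sqrt{(\log J)/k},$$
provided that the second term is small. Here $N$ is the effective number of independent clusters in the whole network, including clusters with other shapes. When the second term is negligible against the pooled standard error, Wald intervals have asymptotically exact simultaneous coverage, without a separation condition. For bounded $K\ge3$, that term cannot be improved on any connected graph. On paths, the whole rate is minimax when $K\ge2$, $N\le\varepsilon^2J/6$ and $K\varepsilon$ is polynomially small in $J$. The exclusion of zero is essential, because a group with shape zero can block the transfer of information.

## 1 INTRODUCTION

The assessment of a rare hazard rests on a small part of the record. In the peaks-over-threshold approach, that part is modeled by the generalized Pareto distribution (GPD), whose shape parameter controls extrapolation (de Haan and Ferreira 2006). With $k$ exceedances, the shape has a standard error of order $k^{-1/2}$. For environmental records this is often comparable to the shape itself.

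When many clusters, such as rain gauges, are observed together, the usual remedy is to find clusters with a common shape and pool them (Hosking and Wallis 1997). Grouping methods were developed by Rohrbeck and Tawn (2021) and Dupuis et al. (2023). For positive shapes and many clusters, Chen et al. (2025) proved consistent grouping under a separation condition, and Chen and Zhou (2024) gave tests that detect deviations of order $\sqrt{(\log J)/k}$. Yoshida et al. (2026) grouped GPD shapes by the graph fused lasso and gave an oracle property for well-separated groups. The revised version of their paper leaves inference that accounts for the grouping to future work.

The difficulty is that a difference too small to detect can still exceed the pooled standard error. An oracle property at a fixed parameter therefore does not justify the shortened confidence intervals (Leeb and Pötscher 2008). What a user needs to know is whether the gain from pooling survives when the shapes are not known to be separated.

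Our starting point is a choice made by Yoshida et al. (2026) in their application. They join clusters with strong tail dependence, expecting such clusters to have similar shapes. Momoki and Yoshida (2026) use the same idea for random effects. A copula places no restriction on the margins, but there is another reason to use this graph. Strongly dependent clusters make almost the same sampling error, so they can be compared much more accurately than either can be estimated.

We show that this has three consequences. First, groups can be recovered at gaps far below $k^{-1/2}$. Second, any heterogeneity that goes undetected can be too small to affect the pooled interval. Third, clusters with different shapes can be pooled. For nonzero shapes, we construct an estimator of the ratio of two adjacent shapes in which the shared sampling error cancels to first order, even when the shapes are far apart. Under the conditions of Section 4, a cluster that forms a group by itself is then estimated at the rate available in a homogeneous network. Lower bounds show how strong the dependence must be, and that shape zero is a real exception.

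Several ingredients have precedents. Smith (1990) corrected regional standard errors for dependence. For a fixed number of clusters, the small variance of a difference of tail-dependent Hill estimators is visible in the covariance formulas of Kinsvater et al. (2016) and Daouia et al. (2024), whose pooled estimators assume a common index. Ahmed and Einmahl (2019) borrow information from a variable with a different index, but use a longer record of that variable. Outside extreme value theory, correlation is known to help in detecting sparse signals (Hall and Jin 2010), and neighboring stations are differenced to homogenize climate series (Menne and Williams 2009). To our knowledge, the ratio estimator for the GPD, the uniform oracle result for the whole network, and the lower bounds are new.

Section 2 introduces a cluster-wise estimator, and Section 3 describes the method. Section 4 states the results. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

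## 2 GENERALIZED PARETO DISTRIBUTION

For $\gamma\in\mathbb R$ and $0<t\le1$, let
$$h_\gamma(t)=\int_t^1s^{-\gamma-1}\,ds,$$
which equals $(t^{-\gamma}-1)/\gamma$ for $\gamma\ne0$. The GPD approximation to a continuous distribution function $F$ above its $(1-p)$-quantile is
$$F^{-1}(1-pt)\approx\mu+\sigma h_\gamma(t),\tag{1}$$
with location $\mu$, scale $\sigma>0$ and shape $\gamma$. Equality holds when the excesses are exactly GPD. Under the second-order condition with auxiliary function $A$, the error is $O(\sigma|A(1/p)|)$ on compact subsets of $(0,1]$ (de Haan and Ferreira 2006, Section 2.3).

Given $n$ observations and an integer $k\le n$, put $p=k/n$ and let $Q(t)$ be the $\lceil kt\rceil$-th largest observation. Fix an infinitely differentiable $W\ge0$ supported in $[1/2,3/4]$. Write $m(x)=\int W(t)t^{x-1}dt$, and normalize $W$ so that $m(0)=1$. Define
$$S=\int W'(t)Q(t)\,dt,\qquad S^*=\int2W'(2t)Q(t)\,dt.$$
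If $Q$ is replaced by the right side of (1), these become $\sigma m(-\gamma)$ and $2^\gamma\sigma m(-\gamma)$. This leads to the estimators
$$\tilde\gamma=\log_2(S^*/S),\qquad\tilde\sigma=S/m(-\tilde\gamma).\tag{2}$$
The first is a smoothed Pickands estimator, of the kind studied by Drees (1998) and Segers (2005). Its influence function is $\psi_\gamma(u)=\int_u^1\phi_\gamma(t)\,dt$, where
$$\phi_\gamma(t)=\frac{\{2^{1-\gamma}W'(2t)-W'(t)\}\,t^{-\gamma-1}}{m(-\gamma)\log2}.$$
We use (2) because $\psi_\gamma$ is smooth and bounded for every $\gamma$. It is not efficient, and the final pooling step may use another estimator. Whenever a statistic below is undefined, it is set to zero.

## 3 PROPOSED METHOD

### 3.1 Clustered data

Let $(X_{i1},\dots,X_{iJ})$, $i=1,\dots,n$, be i.i.d. vectors with continuous margins $F_j$, where $J\ge3$. Cluster $j$ has its own parameters $(\mu_j,\sigma_j,\gamma_j)$ and statistics $Q_j,\tilde\gamma_j,\tilde\sigma_j$. The locations and scales are unrestricted.

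Let $G$ be a fixed connected graph on $\{1,\dots,J\}$ with edge set $\mathcal E$. A disconnected graph is treated one component at a time. The *true groups* are the connected components left after deleting all edges with $\gamma_j\ne\gamma_l$. Their number is $K$.

Put $V_{ij}=1-F_j(X_{ij})$ and $U_{ij}=\min(V_{ij}/p,1)$. Dependence enters through two quantities. The first is the *tail distance*
$$\varepsilon_{jl}=\{p^{-1}E(U_{1j}-U_{1l})^2\}^{1/2},\qquad\varepsilon=\max_{(j,l)\in\mathcal E}\varepsilon_{jl}.$$
It is a squared-error tail analogue of the madogram of Cooley et al. (2006), and it satisfies the triangle inequality. With $\chi_{jl}(u)=P\{F_l(X_{1l})>u\mid F_j(X_{1j})>u\}$, we have
$$\varepsilon_{jl}^2\le p^{-1}E|U_{1j}-U_{1l}|=\int_0^12t\{1-\chi_{jl}(1-pt)\}\,dt.\tag{3}$$
Thus $\varepsilon\le1$ always, and strong tail dependence on the edges makes $\varepsilon$ small.

The second is the *effective number of independent clusters* $N\ge1$, defined by
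$$\frac1N=\frac1{J^2}\sum_{j,l}\kappa_{jl},\qquad\kappa_{jl}=\frac1p\sup_{0\le s,t\le1}\left|P(V_{1j}\le ps,\,V_{1l}\le pt)-p^2st\right|.$$
A dense network over a large region can have both small $\varepsilon$ and large $N$. No limiting tail copula is assumed.

### 3.2 Edge contrasts

The method has two versions. Each attaches to an edge an estimate $d_{jl}=-d_{lj}$ of a contrast $u_j-u_l$.

In the *difference version*, $u_j=\gamma_j$ and $d_{jl}=\tilde\gamma_j-\tilde\gamma_l$. Since $\psi_\gamma$ depends on $\gamma$, the shared error cancels only when the two shapes are close.

In the *ratio version*, $u_j=\log|\gamma_j|$. To motivate it, consider two comonotone GPD variables with nonzero shapes. Up to location and scale, one is a power of the other, and the exponent is the ratio of their shapes. The ratio can therefore be read from the scatter plot.

Let $\Theta$ be the operator $\Theta f(t)=tf'(t)$, and define
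$$\Psi_{jl}=-\frac{\Theta(\Theta+\tilde\gamma_j)(\Theta+\tilde\gamma_l)W}{\tilde\gamma_j\tilde\gamma_l},\qquad y_{jl}=\log|\tilde\gamma_j|-\frac1{\tilde\sigma_j}\int\Psi_{jl}(t)\,t^{\tilde\gamma_j-1}Q_j(t)\,dt.\tag{4}$$
The contrast is $d_{jl}=y_{jl}-y_{lj}$. The weight $\Psi_{jl}=\Psi_{lj}$ eliminates the locations and scales of both clusters at once. As a result, $y_{jl}$ and $y_{lj}$ have the same influence function, although the shapes differ.

### 3.3 Fused lasso on the contrasts

Given $\lambda>0$, call an edge *fused* if $|d_{jl}|\le\lambda$. The *estimated groups* are the connected components of the fused edges.

Fix an ordering of $\mathcal E$. Examine first the fused edges and then the others, each in this order, and keep an edge unless it closes a cycle. This produces a spanning tree $\mathcal T$. Let $\hat u$ minimize the fused lasso criterion (Tibshirani et al. 2005)
$$\sum_{(j,l)\in\mathcal T}\left\{\tfrac12(x_j-x_l-d_{jl})^2+\lambda|x_j-x_l|\right\}\tag{5}$$
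over $x\in\mathbb R^J$. The solution is unique up to an additive constant. On tree edges it satisfies $\hat u_j-\hat u_l=\operatorname{sgn}(d_{jl})(|d_{jl}|-\lambda)_+$, so no iteration is needed.

Finally, take any cluster-wise estimators $\check\gamma_l$ and weights $a_l\ge0$ that sum to one. The estimators for the two versions are
$$\hat\gamma_j^{\rm dif}=\sum_{l=1}^Ja_l(\check\gamma_l+\hat u_j-\hat u_l),\qquad\hat\gamma_j^{\rm rat}=\sum_{l=1}^Ja_l\operatorname{sgn}(\tilde\gamma_j\tilde\gamma_l)\,e^{\hat u_j-\hat u_l}\,\check\gamma_l.\tag{6}$$
Both sums run over the whole network.

### 3.4 Tuning parameter selection

Let $R_{ij}$ be the rank of $X_{ij}$ within cluster $j$, counted from the top. Put
$$\hat U_{ij}=\min(R_{ij}/k,1),\qquad\hat\varepsilon_{jl}^2=\frac1k\sum_{i=1}^n(\hat U_{ij}-\hat U_{il})^2,\qquad\hat\varepsilon=\max_{\mathcal E}\hat\varepsilon_{jl}.$$
With $L=\log J$, we use
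$$\lambda=C_0\left(\hat\varepsilon\sqrt{L/k}+L/k+b\right).$$
Here $b$ is a supplied bound on the error in (1), and $b=0$ for exact GPD tails. The constant $C_0$ is fixed and sufficiently large, depending only on $W$ and the bounds on the shapes below. The method does not need $K$, $N$ or $\varepsilon$.

## 4 ASYMPTOTIC THEORY

### 4.1 General conditions

- **(C1)** $\max_j|\gamma_j|\le\gamma^*$.
- **(C2)** For every $j$ and every $t\in[1/8,7/8]$, $\ \left|\{F_j^{-1}(1-pt)-\mu_j\}/\sigma_j-h_{\gamma_j}(t)\right|\le b$.
- **(C3)** $L/k+b\le c_0$ for a sufficiently small constant $c_0>0$.
- **(C4)** $\min_j|\gamma_j|\ge\gamma_*>0$.

Condition (C4) is used only for the ratio version, and it allows shapes of both signs. The constant $c_0$ and the generic constant $C$ depend only on $W$, $\gamma^*$, $C_0$ and, under (C4), $\gamma_*$. We write
$$\rho=L/k+b,\qquad\tau=\varepsilon\sqrt{L/k}+\rho,\qquad\Delta=\max_j\gamma_j-\min_j\gamma_j.$$

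Limits are taken along arbitrary sequences of models with $J\to\infty$. The graph, the copula, the groups and the shapes may all change along the sequence. Each limit statement is therefore uniform over any class on which its assumptions hold uniformly.

### 4.2 Oracle estimator

Our benchmark knows all ratios, or all differences, of the shapes. It uses
$$\bar\gamma_j^{\rm rat}=\sum_la_l\frac{\gamma_j}{\gamma_l}\check\gamma_l,\qquad\bar\gamma_j^{\rm dif}=\sum_la_l(\check\gamma_l+\gamma_j-\gamma_l).$$
In a homogeneous network, both reduce to the usual regional average. This benchmark has more information than an oracle that knows only the groups.

Take $\check\gamma_l=\tilde\gamma_l$. In the ratio version, put $v_l=a_l/\gamma_l$ and $\hat v_l=a_l/\tilde\gamma_l$. In the difference version, put $v_l=\hat v_l=a_l$. Then, for every $j$, the error $\bar\gamma_j^{\rm rat}/\gamma_j-1$ or $\bar\gamma_j^{\rm dif}-\gamma_j$ equals the single variable
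$$\Xi=\sum_lv_l(\tilde\gamma_l-\gamma_l).$$
Its asymptotic variance and the corresponding sandwich estimator are
$$s^2=\frac n{k^2}E\Big\{\sum_lv_l\psi_{\gamma_l}(U_{1l})\Big\}^2,\qquad\hat s^2=\frac1{k^2}\sum_{i=1}^n\Big\{\sum_l\hat v_l\psi_{\tilde\gamma_l}(\hat U_{il})\Big\}^2.$$

**Theorem 1.** *Suppose (C1)–(C3), and (C4) in the ratio version. Let the weights be nonrandom. Then $\Xi=O_P(s+\rho)$ and $s^2\le C/k$. For equal weights, $s^2\le C/(kN)$. If $\rho/s\to0$, then*
$$\Xi/s\xrightarrow{D}N(0,1),\qquad\hat s/s\xrightarrow{P}1.$$

Theorem 1 is a conventional linearization result. The next section shows when this benchmark can be reached from the data.

### 4.3 Proposed estimator

We first consider the grouping itself.

**Theorem 2.** *Suppose (C1)–(C3), and use the difference version. With probability at least $1-C/J$, every estimated group is a union of true groups, and the shapes within it differ by at most $C(K-1)\tau$. On the same event, the true groups are recovered exactly if $|\gamma_j-\gamma_l|>C\tau$ on every edge between two of them.*

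When $\tau=o(k^{-1/2})$, this detects gaps much smaller than the cluster-wise standard error. The main result needs no gap.

**Theorem 3.** *Suppose (C1)–(C3). The following hold for arbitrary estimators $\check\gamma_l$ and arbitrary weights in (6).*

*(a) Under (C4) and $K\tau\le1$, with probability at least $1-C/J$,*
$$\max_j|\hat\gamma_j^{\rm rat}-\bar\gamma_j^{\rm rat}|\le C(K-1)\tau\sum_la_l|\check\gamma_l|.$$

*(b) For every $x\ge1$, with probability at least $1-C/J-Ce^{-x}$,*
$$\max_j|\hat\gamma_j^{\rm dif}-\bar\gamma_j^{\rm dif}|\le C(K-1)\left\{\tau+\Delta\sqrt{(x+\log K)/k}\right\}.$$

In particular, maximum likelihood estimators and estimated weights may be used in (6). With $\check\gamma_l=\tilde\gamma_l$ and equal weights, Theorems 1 and 3(a) give
$$\max_j|\hat\gamma_j^{\rm rat}-\gamma_j|=O_P\left\{(kN)^{-1/2}+K\tau\right\}.\tag{7}$$
Neither the group sizes nor the gaps appear in (7). By comparison, pooling within the true groups leaves a one-cluster group with an error of order $k^{-1/2}$.

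Let $z$ be the upper $\alpha/2$ point of the standard normal distribution.

**Corollary 1.** *Suppose (C1)–(C3), and take $\check\gamma_l=\tilde\gamma_l$. In (a) and (b), let the weights be nonrandom.*

*(a) If (C4) holds and $K\tau/s\to0$, then*
$$P\left(|\hat\gamma_j^{\rm rat}-\gamma_j|\le z\hat s\,|\hat\gamma_j^{\rm rat}|\ \text{ for all }j\right)\to1-\alpha.$$

*(b) If $K\{\tau+\Delta\sqrt{\log(2K)/k}\}/s\to0$, then*
$$P\left(|\hat\gamma_j^{\rm dif}-\gamma_j|\le z\hat s\ \text{ for all }j\right)\to1-\alpha.$$

*(c) Fix $j$. Let $\mathcal A$ be its estimated group in the difference version, computed from an independent sample from the same distribution. Suppose that this sample also satisfies (C2) and (C3), and let $\tau'$ be its value of $\tau$. Put $v_l=\hat v_l=I(l\in\mathcal A)/|\mathcal A|$. Let $s_{\min}$ be the smallest value of $s$ when $\mathcal A$ ranges over the unions of true groups containing $j$. If $(K\tau'+\rho)/s_{\min}\to0$, then the interval $|\mathcal A|^{-1}\sum_{l\in\mathcal A}\tilde\gamma_l\pm z\hat s$ covers $\gamma_j$ with probability tending to $1-\alpha$.*

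Parts (a) and (b) need no multiplicity correction, because to first order all clusters share one error. Part (b) permits zero shapes when the total heterogeneity is small. Part (c) permits any bounded shapes, but pools only within the estimated group.

When $s\asymp(kN)^{-1/2}$, the condition in (a) becomes
$$K^2\varepsilon^2N\log J\to0,\qquad K^2N(\log J)^2/k\to0,\qquad K^2kNb^2\to0.\tag{8}$$
The first requirement says that an undetected jump is small compared with the pooled standard error. This is how the obstruction described by Leeb and Pötscher (2008) is avoided.

The comparison with the oracle extends to return levels. For an exceedance probability $p_0\le p/4$ and a shape estimate $g$, consider
$$Q_j(1/2)+\{Q_j(1/4)-Q_j(1/2)\}\,h_g(2p_0/p)/h_g(1/2).$$
Since $0\le\partial_g\log h_g(t)\le\log(1/t)$, the extrapolated excess based on $\hat\gamma_j$ differs from that based on $\bar\gamma_j$ by a factor of at most $(p/p_0)^{|\hat\gamma_j-\bar\gamma_j|}$. The sampling errors of the two local quantiles remain.

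### 4.4 Lower bounds

In this section, $K$, $\varepsilon$ and $N\ge1$ denote bounds that define a class. Let $g\ne0$, and let $\Gamma$ be the closed interval with endpoints $g$ and $2g$. Let $\mathcal P(\Gamma)$ be the class of distributions with the following properties:

- the margins are exactly GPD above their $(1-p)$-quantiles, with shapes in $\Gamma$;
- there are at most $K$ true groups;
- every edge has tail distance at most $\varepsilon$;
- the effective number of independent clusters is at least $N$.

Call $(\varepsilon,N)$ *feasible* for $G$ if some copula has edge distances at most $\varepsilon/2$ and effective number at least $N$. The comonotone copula shows that $(\varepsilon,1)$ is always feasible.

**Theorem 4.** *Let $L/k\le\varepsilon^2\le1$. There is an absolute constant $c>0$ for which the following hold.*

*(a) Let $G$ be any connected graph, let $K\ge3$, and let $(\varepsilon,N)$ be feasible. Put $\delta_1=c|g|\varepsilon\sqrt{L/k}$. Then*
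$$\inf_{\hat\gamma}\sup_{P\in\mathcal P(\Gamma)}P\left(\max_j|\hat\gamma_j-\gamma_j|\ge\delta_1\right)\ge\frac13.$$
*Moreover, every grouping method fails with probability at least $1/3$ under some $P\in\mathcal P(\Gamma)$ whose nonzero gaps are all at least $\delta_1$.*

*(b) Let $G$ be the path $1,2,\dots,J$, let $K\ge2$, and let $N\le\varepsilon^2J/6$. Put*
$$\delta_2=\frac{c|g|}{\sqrt k}\left[N^{-1/2}+K\varepsilon\sqrt{\log\{1+(K\varepsilon)^{-2}\}}\right].$$
*Then $\inf_{\hat\gamma_1}\sup_{P\in\mathcal P(\Gamma)}P(|\hat\gamma_1-\gamma_1|\ge\delta_2)\ge1/3$.*

*(c) Under the conditions of (b), if shape zero is also allowed, then*
$$\inf_{\hat\gamma_1}\sup_{P\in\mathcal P(\Gamma\cup\{0\})}P\left(|\hat\gamma_1-\gamma_1|\ge c|g|k^{-1/2}\right)\ge\frac13.$$

*(d) In (a), consider intervals with simultaneous coverage at least $0.9$ over $\mathcal P(\Gamma)$. Under some $P\in\mathcal P(\Gamma)$ with all shapes equal, the longest interval has length at least $\delta_1$ with probability at least $1/2$. In (b), the same holds for an interval for $\gamma_1$ alone, with $\delta_2$.*

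For exact GPD tails, fixed $g$ and $\varepsilon^2\ge L/k$, Theorems 2 and 4(a) identify the minimax gap for grouping as $\varepsilon\sqrt{(\log J)/k}$ under (C3). Part (b) shows that once $K\varepsilon$ is of order one, no method improves on the cluster-wise rate in the worst case on a path.

Part (c) shows that (C4) cannot be dropped from (7). It also shows that the term $\Delta k^{-1/2}$ in Theorem 3(b) has the right order for bounded $K$. The reason is that stretching the underlying exponential variable multiplies a nonzero shape by a constant. At shape zero, the same stretch changes only the scale, which is free at every cluster.

**Corollary 2.** *Fix $g\ne0$. Suppose $J\to\infty$, $L/k\le c_0$ and $L/k\le\varepsilon^2\le1$. Rates below are in probability, in the maximum norm, and uniform over $\mathcal P(\Gamma)$.*

*(a) On any sequence of connected graphs with $(\varepsilon,N)$ feasible and $K\ge3$ bounded, the oracle rate $(kN)^{-1/2}$ is attainable if and only if*
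$$\varepsilon^2N\log J=O(1).$$

*(b) On paths with $K\ge2$, $N\le\varepsilon^2J/6$ and $K\varepsilon\le J^{-\beta}$ for a fixed $\beta>0$, the minimax rate is*
$$(kN)^{-1/2}+K\varepsilon\sqrt{(\log J)/k}.$$

*The attainable rates are achieved by the estimator in (7), without knowledge of $K$, $N$ or $\varepsilon$.*

## 5 EXAMPLES

**Max-stable dependence.** Let a pair of clusters have an extreme value copula with stable tail dependence function $\ell$ and coefficient $\chi$. Then $\chi_{jl}(u)\ge\chi$ for all $u$, so (3) gives $\varepsilon_{jl}^2\le1-\chi$. Also, with $w=\max(x,y)$, the inequalities $\ell(x,y)\ge w$ and $0\le x+y-\ell(x,y)\le\chi w$ give
$$0\le e^{-\ell(x,y)}-e^{-x-y}\le\chi we^{-w}\le\chi(1-e^{-w}).$$
Hence $\kappa_{jl}\le\chi$.

Consider Brown–Resnick dependence with variogram $\|x\|^\nu$, $0<\nu\le2$, for which $\chi=2\{1-\Phi(\|x\|^{\nu/2}/2)\}$. Observe it on a grid of mesh $h\le1$ in $[0,R]^d$, with $R\ge1$ and nearest-neighbor edges. Then $\varepsilon^2\le h^{\nu/2}$, and $N$ is at least a constant multiple of $R^d$. For exact GPD margins satisfying (C1) and (C4), all shapes are estimated at the rate $(kR^d)^{-1/2}$ whenever
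$$K^2R^d\{h^{\nu/2}\log J+(\log J)^2/k\}=O(1).$$
Enlarging the region supplies independent information. Refining the grid allows that information to be shared across group boundaries.

**Gaussian dependence.** For a Gaussian copula with correlation $\varrho$ and $p=1$, we have $\varepsilon_{jl}^2=1/6-\pi^{-1}\arcsin(\varrho/2)$. The simulation of Yoshida et al. (2026) uses $\varrho=0.999$ for consecutive clusters. This gives $\varepsilon_{jl}\approx0.014$, about one thirtieth of the value $0.408$ under independence. Their rainfall graph uses the much weaker cutoff $0.76$ for $\chi$, which does not make the bound (3) small. Our results give no coverage guarantee for that application.

## 6 DISCUSSION

Dependence between clusters affects pooling in two ways. Dependence over the whole network limits the possible gain, through $N$. Dependence along the edges determines whether that gain is available when the groups are unknown, through $\varepsilon$. In the setting of Corollary 2(a), the boundary is $\varepsilon^2N\log J\asymp1$. This supports building the graph from tail dependence, even if dependent clusters have no tendency to share a shape. The results are most relevant to dense networks with few abrupt changes. Many small changes act like a smooth drift, and Theorem 4(b) shows that the gain can then disappear.

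Several questions remain. We assume independence over time and a common record length. The constant $C_0$ has not been calibrated, and no numerical study is reported. The lower bounds concern rates, not constants, and do not cover $\varepsilon^2<(\log J)/k$. The dependence on $K$ is shown to be sharp only on paths. Finally, the second condition in (8) comes from second-order terms in the cluster-wise statistics, and bias correction might weaken it.

## APPENDIX

We use two standard inequalities. If $Y_i$ are independent and centered, $|Y_i|\le1$ and $\sum_i\operatorname{Var}Y_i\le v$, then Bernstein's inequality gives
$$P\Big(\Big|\sum_iY_i\Big|>\sqrt{2vx}+x\Big)\le2e^{-x}.$$
By integration, $\|\sum_iY_i\|_{L^q}\le C(\sqrt{vq}+q)$ for $q\ge1$ (Boucheron et al. 2013, Chapter 2). The empirical distribution function of $n'$ independent uniform variables deviates from the identity by more than $\sqrt{x/(2n')}$ with probability at most $2e^{-x}$ (Massart 1990).

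For $t\in[0,1]$, put
$$\hat F_j(t)=\frac1k\sum_iI(V_{ij}\le pt),\qquad D_j(t)=\hat F_j(t)-t.$$
Let $r=\sqrt{L/k}+b$. Under (C3), $\rho\le r$ and $r^2\le2\rho$.

**Lemma 1.** *Under (C3), there is an event $\Omega$ with probability at least $1-C/J$ on which the following hold for all $j,l$.*

*(i) $\|D_j\|_\infty\le C\sqrt{L/k}<1/8$.*

*(ii) For every $f\in C^1[0,1]$ with $f(1)=0$,*
$$\Big|\int f(D_j-D_l)\Big|\le C\|f'\|_\infty\left(\varepsilon_{jl}\sqrt{L/k}+L/k\right).$$

*(iii) $\sum_i(\hat U_{ij}-U_{ij})^2\le CL$ and $|\hat\varepsilon_{jl}-\varepsilon_{jl}|\le C\sqrt{L/k}$.*

*Proof.* The count $n_j=k\hat F_j(1)$ is binomial with mean $k$. Given $n_j$, the values $V_{ij}/p$ in $[0,1]$ are independent and uniform. The two inequalities above give
$$P\left(\|D_j\|_\infty>C\sqrt{x/k}\right)\le4e^{-x},\qquad1\le x\le k.\tag{A1}$$
Taking $x=3L$ and a union bound proves (i).

For (ii), let
$$I_{jl}(t)=\int_0^t(D_j-D_l)=\frac1k\sum_i\{(t-U_{ij})_+-(t-U_{il})_+\}.$$
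The summands are centered, since $U_{ij}$ and $U_{il}$ have the same law. They are bounded by $|U_{ij}-U_{il}|\le1$, and their variances sum to at most $k\varepsilon_{jl}^2$. By the moment bound and Minkowski's inequality, the $L^q$ norm of $\int_0^1|I_{jl}|$ is at most $C(\varepsilon_{jl}\sqrt{q/k}+q/k)$. Take $q=3L$. By Markov's inequality, the integral exceeds $e$ times this bound with probability at most $J^{-3}$. A union bound and the identity $\int f(D_j-D_l)=-\int f'I_{jl}$ prove (ii).

For (iii), if $V_{ij}\le p$, then $R_{ij}/k=\hat F_j(U_{ij})$. Otherwise $U_{ij}=1$ and $R_{ij}/k>\hat F_j(1)$. In both cases $|\hat U_{ij}-U_{ij}|\le\|D_j\|_\infty$. The difference vanishes unless $R_{ij}\le\max(k,n_j)\le2k$. This proves the first claim.

Let $\bar\varepsilon_{jl}^2=k^{-1}\sum_i(U_{ij}-U_{il})^2$. The first claim gives $|\hat\varepsilon_{jl}-\bar\varepsilon_{jl}|\le C\sqrt{L/k}$. Bernstein's inequality with $x=3L$ gives
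$$|\bar\varepsilon_{jl}^2-\varepsilon_{jl}^2|\le C\left(\varepsilon_{jl}\sqrt{L/k}+L/k\right)$$
for all pairs, outside an event of probability at most $C/J$. Treating $\varepsilon_{jl}\ge\sqrt{L/k}$ and its complement separately, we obtain $|\bar\varepsilon_{jl}-\varepsilon_{jl}|\le C\sqrt{L/k}$. ∎

**Lemma 2.** *Suppose (C1)–(C3). On $\Omega$, for all $j$ and all $w\in C^1$ supported in $[1/4,3/4]$ with $\int w=0$,*
$$\frac1{\sigma_j}\int wQ_j=\int wh_{\gamma_j}+\int w(t)\,t^{-\gamma_j-1}D_j(t)\,dt+O(\|w'\|_\infty\rho).\tag{A2}$$
*Moreover, $\tilde\gamma_j-\gamma_j=O(r)$, $\tilde\sigma_j/\sigma_j=1+O(r)$, and*
$$\tilde\gamma_j-\gamma_j=\int\phi_{\gamma_j}D_j+O(\rho)=\frac1k\sum_i\psi_{\gamma_j}(U_{ij})+O(\rho).\tag{A3}$$

*Proof.* Let $T_j(t)$ be the $\lceil kt\rceil$-th smallest of the values $V_{ij}/p$. Almost surely, $Q_j(t)=F_j^{-1}\{1-pT_j(t)\}$. Also, $T_j(t)\le x$ if and only if $t\le\hat F_j(x)$. By Lemma 1(i), $T_j(t)\in[1/8,7/8]$ on the support of $w$.

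Put $\bar w(x)=\int_0^xw$, which vanishes outside $[1/4,3/4]$. By (C2), the definition of $h_\gamma$ and Fubini's theorem,
$$\frac1{\sigma_j}\int wQ_j=\int_0^1\bar w\{\hat F_j(x)\}\,x^{-\gamma_j-1}dx+O(\|w'\|_\infty b).$$
For $x<1/8$, the quantities $\bar w\{\hat F_j(x)\}$, $\bar w(x)$ and $w(x)$ all vanish. For $x\ge1/8$,
$$\bar w\{\hat F_j(x)\}=\bar w(x)+w(x)D_j(x)+O(\|w'\|_\infty L/k).$$
Since $\int\bar w(x)x^{-\gamma_j-1}dx=\int wh_{\gamma_j}$, this proves (A2).

Apply (A2) to $W'(t)$ and $2W'(2t)$. The leading terms $m(-\gamma_j)$ and $2^{\gamma_j}m(-\gamma_j)$ are bounded away from zero. Expanding the logarithm in (2) gives the first equality in (A3), and the two $O(r)$ bounds follow. Finally, a change of variable shows that $\int t\phi_\gamma(t)\,dt=0$. Hence $\int\phi_\gamma D_j=k^{-1}\sum_i\psi_\gamma(U_{ij})$, and the summands are centered. ∎

The bounds in Lemmas 1(ii) and 2 hold for all weight functions on the same event. They therefore apply to weights computed from the data.

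**Proof of Theorem 1.** Put $\zeta_i=\sum_lv_l\psi_{\gamma_l}(U_{il})$. These variables are i.i.d., centered and bounded by $C$. By (A3), $\Xi=k^{-1}\sum_i\zeta_i+O(\rho)$ on $\Omega$, and the leading term has variance $s^2$. Since $|\operatorname{Cov}\{D_j(x),D_l(t)\}|\le\kappa_{jl}/k$,
$$s^2\le\frac Ck\sum_{j,l}a_ja_l\kappa_{jl}.$$
As $\kappa_{jl}\le1$, this proves the first three assertions.

If $\rho/s\to0$, then $ks\to\infty$. Lindeberg's condition holds because the $\zeta_i$ are bounded, which gives the normal limit. Also, $\sum_i\zeta_i^2/(ks)^2$ has mean one and variance at most $C/(ks)^2$, so it tends to one in probability.

Let $\hat\zeta_i=\sum_l\hat v_l\psi_{\tilde\gamma_l}(\hat U_{il})$. On $\Omega$, the function $\hat v_l\psi_{\tilde\gamma_l}-v_l\psi_{\gamma_l}$ is bounded by $Ca_lr$. It is nonzero at $\hat U_{il}$ for at most $k$ indices $i$. Since $\psi_{\gamma_l}$ is Lipschitz, Lemma 1(iii) and the triangle inequality give
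$$\Big\{\sum_i(\hat\zeta_i-\zeta_i)^2\Big\}^{1/2}\le C(r\sqrt k+\sqrt L)\le Ck\rho=o(ks).$$
Therefore $\hat s/s\to1$ in probability. ∎

**Lemma 3.** *Suppose (C1)–(C3). On $\Omega$, every edge satisfies*
$$|\tilde\gamma_j-\tilde\gamma_l-(\gamma_j-\gamma_l)|\le C\tau+C|\gamma_j-\gamma_l|\,\|D_l\|_\infty.\tag{A4}$$
*Under (C4), it also satisfies*
$$\big|y_{jl}-y_{lj}-\log|\gamma_j/\gamma_l|\big|\le C\tau.\tag{A5}$$

*Proof.* By (A3), the error in (A4) is
$$\int\phi_{\gamma_j}(D_j-D_l)+\int(\phi_{\gamma_j}-\phi_{\gamma_l})D_l+O(\rho).$$
Apply Lemma 1(ii) to the first integral. For the second, use the Lipschitz continuity of $\gamma\mapsto\phi_\gamma$ in the supremum norm.

For (A5), write $g_1=\tilde\gamma_j$, $g_2=\tilde\gamma_l$, $\Psi=\Psi_{jl}$ and $\xi=g_1-\gamma_j=O(r)$. For small $c_0$, both estimates have the correct sign and absolute value at least $\gamma_*/2$. Hence $\Psi$ and $\Psi'$ are bounded by $C$.

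Integration by parts gives $\int(\Theta f)t^{x-1}dt=-x\int ft^{x-1}dt$ for smooth $f$ with compact support in $(0,1)$. Therefore
$$M(x):=\int\Psi(t)t^{x-1}dt=\frac{x(g_1-x)(g_2-x)}{g_1g_2}\,m(x).$$
The weight $w(t)=\Psi(t)t^{g_1-1}$ has integral $M(g_1)=0$, so (A2) applies. Since $g_1-\xi=\gamma_j$, its first term is
$$\int wh_{\gamma_j}=\frac{M(\xi)}{\gamma_j}=\frac\xi{g_1}\Big(1-\frac\xi{g_2}\Big)m(\xi)=\frac\xi{g_1}+O(\rho).$$
Its second term is $\int\Psi t^{\xi-2}D_j=\int\Psi t^{-2}D_j+O(\rho)$. Both terms are $O(r)$, so replacing $\sigma_j$ by $\tilde\sigma_j$ changes (A2) by $O(r^2)=O(\rho)$.

Also, $\log|g_1|=\log|\gamma_j|+\xi/g_1+O(\rho)$. The terms $\xi/g_1$ cancel in (4), leaving
$$y_{jl}=\log|\gamma_j|-\int\Psi(t)t^{-2}D_j(t)\,dt+O(\rho).$$
The corresponding formula for $y_{lj}$ has the same $\Psi$. Subtract the two formulas and apply Lemma 1(ii) with $f(t)=\Psi(t)t^{-2}$. ∎

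**Proof of Theorems 2 and 3.** We use the following fact. If a function on a connected graph takes at most $K$ values and changes by at most $\beta$ along each edge, then its range has length at most $(K-1)\beta$. Indeed, every gap between consecutive values must be crossed by an edge.

Work on $\Omega$. By Lemma 1(iii), $\hat\varepsilon\sqrt{L/k}+\rho$ lies between $\tau/C$ and $C\tau$. The constants here and in Lemma 3 do not involve $C_0$. Choose $C_0$ so large that the terms $C\tau$ in Lemma 3 are at most $\lambda$. We still have $\lambda\le C\tau$, with a new constant.

For small $c_0$, in either version every edge satisfies
$$|d_{jl}-(u_j-u_l)|\le\lambda+\tfrac12|u_j-u_l|.$$
Thus every edge inside a true group is fused, and every fused edge has $|u_j-u_l|\le4\lambda$. Each estimated group is consequently a union of true groups. The fact above, applied to its fused edges, bounds the range of $u$ on it by $4\lambda(K-1)$. No edge with a gap larger than $4\lambda$ is fused. This proves Theorem 2.

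Fused edges are examined first, so the fused edges of $\mathcal T$ span each estimated group. Hence $\hat u$ is constant on each estimated group, and $\omega=\hat u-u$ is constant on each true group. In particular, $\omega$ takes at most $K$ values. Along a fused tree edge, $\omega$ changes by at most $4\lambda$. Along any other tree edge, it changes by at most $\lambda+|d_{jl}-(u_j-u_l)|$.

In the ratio version, (A5) now gives $\max_{j,l}|\omega_j-\omega_l|\le4\lambda(K-1)$. The signs are correct on $\Omega$, so
$$\hat\gamma_j^{\rm rat}-\bar\gamma_j^{\rm rat}=\sum_la_l\frac{\gamma_j}{\gamma_l}\left(e^{\omega_j-\omega_l}-1\right)\check\gamma_l.$$
Since $|\gamma_j/\gamma_l|\le\gamma^*/\gamma_*$ and $K\tau\le1$, Theorem 3(a) follows.

For the difference version, select for each adjacent pair of true groups the first edge joining them in the fixed ordering. Let $\mathcal S$ be the set of endpoints of these edges. It is nonrandom and has at most $K^2$ elements.

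Every unfused tree edge is one of the selected edges. Otherwise an earlier edge joins the same two true groups, each of which is already connected by fused edges, and the later edge would close a cycle. By (A4),
$$\max_{j,l}|\omega_j-\omega_l|\le(K-1)\Big(4\lambda+C\Delta\max_{l\in\mathcal S}\|D_l\|_\infty\Big).$$
If $x+2\log K\le3L$, bound the last maximum by (A1) at $x+2\log K$ and a union bound. Otherwise use Lemma 1(i). Since $\hat\gamma_j^{\rm dif}-\bar\gamma_j^{\rm dif}=\sum_la_l(\omega_j-\omega_l)$, Theorem 3(b) follows. ∎

**Proof of Corollary 1.** In (a), $s\le Ck^{-1/2}\to0$, so $K\tau\to0$. Theorem 3(a) gives
$$\max_j|\hat\gamma_j^{\rm rat}/\gamma_j-1-\Xi|=O_P(K\tau)=o_P(s).$$
By Theorem 1, $\max_j|\hat\gamma_j^{\rm rat}-\gamma_j|/(\hat s|\hat\gamma_j^{\rm rat}|)=|\Xi|/s+o_P(1)$, which proves (a). Part (b) follows in the same way from Theorem 3(b).

For (c), condition on the independent sample. By Theorem 2, with probability tending to one, $\mathcal A$ is a union of true groups whose shapes are within $CK\tau'$ of $\gamma_j$. The error of the average is then $\Xi+O(K\tau')$. Theorem 1 applies along every sequence of such sets, so the conditional coverage tends to $1-\alpha$ uniformly over them. ∎

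We now turn to the lower bounds. For $0\le\theta\le1/2$, define the density
$$f_\theta(z)=(1-p)I(-1\le z\le0)+\frac p{1+\theta}e^{-z/(1+\theta)}I(z>0).$$
Let $H_g(z)=z$ for $z\le0$ and $H_g(z)=(e^{gz}-1)/g$ for $z>0$, with $H_0(z)=z$. If $Z\sim f_\theta$, then $H_g(Z)$ exceeds zero with probability $p$, and its excess is GPD with shape $g(1+\theta)$.

Let $0\le\theta\le\theta'\le1/2$, and let $\eta\in(0,1]$ satisfy $\theta'-\theta\le\eta$. A *step from $\theta$ to $\theta'$ at rate $\eta$* turns $Z\sim f_\theta$ into $Z'$ as follows. With probability $1-\eta$, set $Z'=Z$. Otherwise draw $Z'$ independently from
$$q=f_\theta+(f_{\theta'}-f_\theta)/\eta.$$
Call $x=\theta+(\theta'-\theta)/\eta$ the *size* of the step, and write $\|f\|_*^2=\int f^2/f_0$.

**Lemma 4.** *The function $q$ is a density, and $Z'\sim f_{\theta'}$. The squared tail distance between $Z$ and $Z'$ is at most $3\eta$. Moreover, $\|q-f_0\|_*\le\sqrt{3p}\,x$.*

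*Proof.* We have $f_{\theta'}/f_\theta\ge(1+\theta)/(1+\theta')\ge1-\eta$, so $q\ge0$. It integrates to one, and $(1-\eta)f_\theta+\eta q=f_{\theta'}$.

The variables defining the tail distance are $U=\min\{e^{-Z/(1+\theta)},1\}$ and $U'=\min\{e^{-Z'/(1+\theta')},1\}$. When $Z$ is copied, $|U-U'|\le(\theta'-\theta)I(Z>0)$. Otherwise $(U-U')^2\le I(Z>0)+I(Z'>0)$. Since $q$ gives mass $p$ to $(0,\infty)$,
$$p^{-1}E(U-U')^2\le\eta^2+2\eta\le3\eta.$$

Direct integration gives $\int_0^\infty f_\theta f_{\theta'}/f_0=p/(1-\theta\theta')$. Hence
$$\|f_{\theta'}-f_\theta\|_*^2=p\sum_{i\ge1}(\theta'^i-\theta^i)^2\le p(\theta'-\theta)^2\sum_{i\ge1}i^24^{1-i}\le3p(\theta'-\theta)^2.$$
The triangle inequality gives the last claim. ∎

**Proof of Theorem 4.** Each construction generates the data by independent steps at a common rate $\eta$. Under the null distribution $P_0$, all parameters $\theta$ are zero.

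We may reveal which steps drew new values and what those values were. This can only help the statistician, because the data are a fixed function of these variables and the starting values. The step variables are independent across steps and across the $n$ observations.

Consider two alternatives with the null law of the starting values. Let their likelihood ratios be $\Lambda,\Lambda'$, their step densities $q_l,q_l'$, and their step sizes $x_l,x_l'$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$E_0(\Lambda\Lambda')=\prod_l\Big\{1+\eta\int\frac{(q_l-f_0)(q_l'-f_0)}{f_0}\Big\}^n\le\exp\Big(3k\eta\sum_lx_lx_l'\Big).\tag{A6}$$

In each case we construct a mixture of alternatives whose likelihood ratio has second moment at most $5/4$. Its total variation distance from $P_0$ is then at most $1/4$. Any test errs with probability at least $3/8$ under the null or under one of the alternatives. Consequently, if every alternative is at distance at least $2\delta$ from the null in the parameter of interest, any estimator has error at least $\delta$ with probability at least $3/8$ under one of these distributions. Below, $c_1>0$ is a sufficiently small absolute constant.

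*Part (a).* Let $(Z_l^0)$ have the copula from the definition of feasibility and margins $f_0$. Put
$$\eta=\varepsilon^2/48,\qquad\vartheta=c_1\varepsilon\sqrt{L/k}.$$
Then $\vartheta\le\eta$, because $L/k\le\varepsilon^2$. Obtain $Z_l$ from $Z_l^0$ by a step from $0$ to $\theta_l$, and put $X_l=H_g(Z_l)$. Alternative $j$ has $\theta_l=\vartheta I(l=j)$.

By Lemma 4 and the triangle inequality, edge distances are at most $\varepsilon/2+2\sqrt{3\eta}=\varepsilon$. The events defining $\kappa_{ll'}$ have the form $\{Z_l\ge z\}$ with $z\ge0$. For $l\ne l'$, their covariance is $(1-\eta)^2$ times the corresponding covariance for $Z^0$. The diagonal terms $\kappa_{ll}$ depend only on $p$. Hence the effective number is at least $N$.

Let $j$ range over the vertices of degree at most two in a fixed spanning tree of $G$. There are at least $J/2$ of them. Removing such a vertex leaves at most two components, so alternative $j$ has at most three true groups. All these distributions therefore belong to $\mathcal P(\Gamma)$.

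Under alternative $j$, only step $j$ has nonzero size, namely $\vartheta/\eta$. By (A6), the second moment for the uniform mixture is at most
$$1+\frac2J\left(J^{144c_1^2}-1\right)\le1+288c_1^2\le\frac54.$$
Each alternative is at maximum-norm distance $|g|\vartheta$ from the null. Its nonzero gaps equal $|g|\vartheta$, whereas the null has one group. This proves both assertions.

*Part (b).* Given $\theta_1\ge\dots\ge\theta_J$, draw $Z_J\sim f_{\theta_J}$. Obtain $Z_l$ from $Z_{l+1}$ by a step from $\theta_{l+1}$ to $\theta_l$, and put $X_l=H_g(Z_l)$. Edge distances are at most $\sqrt{3\eta}$.

A new draw between two vertices removes all dependence between them. Thus $\kappa_{jl}\le(1-\eta)^{|j-l|}$, and the effective number is at least $\eta J/2$. The dependence constraints of the class hold whenever
$$2N/J\le\eta\le\varepsilon^2/3.$$

First take $\eta=2N/J$ and one alternative with $\theta_l=\vartheta=c_1(kN)^{-1/2}$ for all $l$. The starting value contributes a further factor of at most $\exp(3k\vartheta^2)$ to (A6). The second moment is therefore at most $\exp\{3k\vartheta^2(1+2N)\}\le e^{9c_1^2}$. The parameter $\gamma_1$ moves by $c_1|g|(kN)^{-1/2}$, which gives the first term of $\delta_2$.

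For the second term we hide small jumps at random edges, as in lower bounds for sparse linear functionals (Collier et al. 2017). Take $\eta=\varepsilon^2/3$ and put
$$K'=\min(K-1,\lfloor1/\varepsilon\rfloor),\qquad y=(K'\varepsilon)^{-2}\ge1,\qquad B=\lfloor K'y\rfloor,\qquad\vartheta^2=\frac{c_1\varepsilon^2\log(1+y)}k.$$
Then $B\ge K'y/2$ and $K'B\le\varepsilon^{-2}\le J/6$.

Divide the first $K'B$ edges into $K'$ blocks of length $B$. Choose one edge uniformly and independently in each block, and call the chosen set $\mathcal I$, where edge $l$ is $(l,l+1)$. Set $\theta_J=0$ and $\theta_l=\theta_{l+1}+\vartheta I(l\in\mathcal I)$.

There are $K'+1\le K$ true groups. Since $1+y\le J$ and $L/k\le\varepsilon^2$, we have $\vartheta\le\sqrt{c_1}\,\varepsilon^2\le\eta$. Also,
$$k\theta_1^2=kK'^2\vartheta^2=c_1y^{-1}\log(1+y)\le c_1,$$
so all steps are admissible. Their sizes satisfy
$$x_l\le K'\vartheta\,I(l\le K'B)+(\vartheta/\eta)\,I(l\in\mathcal I).$$
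For two choices $\mathcal I,\mathcal I'$, the inequality $3\eta K'B\le1$ gives
$$3k\eta\sum_lx_lx_l'\le7kK'^2\vartheta^2+\frac{3k\vartheta^2}\eta|\mathcal I\cap\mathcal I'|\le7c_1+9c_1\log(1+y)\,|\mathcal I\cap\mathcal I'|.$$
For independent choices, $|\mathcal I\cap\mathcal I'|$ is binomial with parameters $K'$ and $1/B$. The second moment for the mixture is thus at most
$$e^{7c_1}\Big\{1+\frac{(1+y)^{9c_1}-1}B\Big\}^{K'}\le\exp\Big(7c_1+\frac{9c_1yK'}B\Big)\le e^{25c_1}\le\frac54.$$

Every alternative moves $\gamma_1$ by $|g|\sqrt{c_1/k}\,\varphi(K'\varepsilon)$, where $\varphi(t)=t\sqrt{\log(1+t^{-2})}$. The function $\varphi$ is increasing and bounded by one, and $\varphi(t/2)\ge\varphi(t)/2$. Since $K'\varepsilon\ge\min(K\varepsilon,1)/2$, it follows that $\varphi(K'\varepsilon)\ge\varphi(1)\varphi(K\varepsilon)/2$. Using the larger of the two separations proves (b).

*Part (c).* Use the same chain with $\eta=\varepsilon^2/3$, but observe $X_1=H_g(Z_1)$ and $X_l=H_0(Z_l)$ for $l\ge2$. Let $B=\lceil1/\eta\rceil$, which is at most $J-1$. Under the alternative, put
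$$\theta_l=\vartheta\{1-(l-1)/B\}_+,\qquad\vartheta=c_1k^{-1/2}.$$
The shapes are $(g,0,\dots,0)$ under the null and $(g(1+\vartheta),0,\dots,0)$ under the alternative. Both distributions have two true groups.

The increments $\vartheta/B$ are at most $\eta$. The first $B$ steps have size at most $2\vartheta$, and the others have size zero. Since $\eta B\le2$, (A6) is at most $e^{24c_1^2}\le5/4$. This proves (c).

*Part (d).* We use the standard argument for confidence sets (see Low 1997). In (a) and (b), the null has all shapes equal. Under the mixture, the confidence set contains at least one alternative parameter with probability at least $0.9$. Under $P_0$, this event has probability at least $0.9-1/4$. The set also contains the null parameter with $P_0$-probability at least $0.9$. It contains both with probability at least $0.55$, which gives the length bounds. ∎

**Proof of Corollary 2.** On $\mathcal P(\Gamma)$, conditions (C1)–(C4) hold with $b=0$, and $\tau\le2\varepsilon\sqrt{L/k}$.

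In (a), if $\varepsilon^2NL=O(1)$, then $K\tau=O\{(kN)^{-1/2}\}$, and (7) gives the oracle rate. Otherwise $\delta_1\sqrt{kN}\to\infty$ along a subsequence, and Theorem 4(a) rules out that rate.

In (b), $K\tau\to0$, so (7) gives the upper bound. Since $\log\{1+(K\varepsilon)^{-2}\}\ge2\beta L$, Theorem 4(b) gives the matching lower bound. ∎

## References

Ahmed, H. and Einmahl, J. H. J. (2019). Improved estimation of the extreme value index using related variables. *Extremes* 22, 553–569.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, L., Oesting, M. and Zhou, C. (2025). Clustering tails in high dimension. arXiv:2506.19414.

Chen, L. and Zhou, C. (2024). High-dimensional inference for extreme value indices. arXiv:2407.20491.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45, 923–958.

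Cooley, D., Naveau, P. and Poncet, P. (2006). Variograms for spatial max-stable random fields. In *Dependence in Probability and Statistics*. Springer.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli* 30, 1287–1312.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Drees, H. (1998). On smooth statistical tail functionals. *Scandinavian Journal of Statistics* 25, 187–210.

Dupuis, D. J., Engelke, S. and Trapin, L. (2023). Modeling panels of extremes. *Annals of Applied Statistics* 17, 498–517.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics* 38, 1686–1732.

Hosking, J. R. M. and Wallis, J. R. (1997). *Regional Frequency Analysis*. Cambridge University Press.

Kinsvater, P., Fried, R. and Lilienthal, J. (2016). Regional extreme value index estimation and a test of tail homogeneity. *Environmetrics* 27, 103–115.

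Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142, 201–211.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Menne, M. J. and Williams, C. N. (2009). Homogenization of temperature series via pairwise comparisons. *Journal of Climate* 22, 1700–1717.

Momoki, K. and Yoshida, T. (2026). Small area estimation of dependent extreme value indices. arXiv:2601.03647.

Rohrbeck, C. and Tawn, J. A. (2021). Bayesian spatial clustering of extremal behavior for hydrological variables. *Journal of Computational and Graphical Statistics* 30, 91–105.

Segers, J. (2005). Generalized Pickands estimators for the extreme value index. *Journal of Statistical Planning and Inference* 128, 381–396.

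Smith, R. L. (1990). Regional estimation from spatially dependent data. Preprint, University of North Carolina.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society B* 67, 91–108.

Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.
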